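# The Exact Hilbert-Scale Threshold of Posterior Diffusion with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A reverse diffusion damps errors in its score, and it damps high frequencies most. Moraffah and Moraffah measure this effect by a score-propagation functional from $\mathcal H^{-q}$ to $\mathcal H^s$. They define a recoverable regularity threshold through its finiteness, but leave the value of the threshold undetermined. We compute it for the class of priors $e^{-V}$ with $L^\alpha\preceq\nabla^2V\preceq\kappa L^\alpha$, where $L$ generates the scale. The threshold is $s_\kappa=\alpha(1-\vartheta_\kappa)$, where $-\vartheta_\kappa^2$ is the ground-state energy of an explicit Schrödinger operator on the line. It is the same for every $q\le\alpha$ and every bounded posterior correction. It lies strictly below $\alpha$ whenever $\kappa>1$, and it decays like $2\pi^2\alpha/\log^2\kappa$. For $s_\kappa<s\le\alpha$, a score error on finitely many fixed modes can cascade through the spectrum and grow by $d^{s-s_\kappa+o(1)}$ at resolution $d$. This happens with polynomially small probability even without guidance, and with probability close to one when guidance pulls toward a distant truth. With the exact noisy likelihood, mean-square stability extends to $s=\alpha$ for all $q<\alpha$, with a constant independent of $\kappa$.

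## 1. Introduction

In an ill-posed inverse problem, the fine scales of a reconstruction come mostly from the prior. A learned score may be accurate only in a weak norm, so it matters how much regularity the sampler restores. For a diagonal Gaussian prior, this can be computed one mode at a time. Diffusion priors, however, are used for non-Gaussian signals, whose modes interact.

Moraffah and Moraffah [1] bound the score contribution to the recovery error by $\mathfrak A^2\delta_\theta^2$. Here $\delta_\theta$ is the score error in $\mathcal H^{-q}$, and $\mathfrak A$ integrates the norm of the linearized reverse flow from $\mathcal H^{-q}$ to $\mathcal H^s$. Their threshold is the supremum of the indices $s$ with $\mathfrak A<\infty$. They do not evaluate it, and their converse assumes both an affine drift and the unboundedness of the propagation map. It is therefore open how large the stable range is, whether another correction enlarges it, and whether a finer analysis could go beyond it.

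**Contributions.** We answer these questions for log-concave priors whose Hessian is within a factor $\kappa$ of a Gaussian precision. We find the exact threshold $s_\kappa$ and the exact growth exponent above it. The lower bounds use true scores of explicit priors and are realized by the sampler itself, so no analysis of that sampler can give a larger uniform range. No bounded correction moves the threshold. Replacing the clean likelihood by the exact noisy likelihood does improve the mean-square range, from $s<s_\kappa$ to $s\le\alpha$.

The mechanism is a frequency cascade. Mode $j$ is resolved near time $t=j^{-2\alpha}$. A Hessian that rotates along the trajectory can pass a perturbation from the modes just resolved to those about to be resolved. The ratio $\kappa$ limits each transfer, and the best self-similar sequence of transfers determines $s_\kappa$.

## 2. Background and Problem Statement

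We use the spectral truncations of [1] with $Le_j=j^2e_j$. Signals lie in $\mathbb R^d$, and
$$\|u\|_s^2=\sum_{j\le d}j^{2s}u_j^2,\qquad |u|=\|u\|_0 .$$
An unmarked matrix norm is the Euclidean operator norm. The observation $y$ is $\mathcal Ax^\dagger$ plus Gaussian noise of covariance $\sigma^2\Sigma_0$, where $\Sigma_0^{-1}$ is bounded and $\|\mathcal Au\|\asymp\|u\|_{-r}$. The noise level is fixed, and expectations are conditional on $y$. Constants $c,C$ do not depend on $d$.

Fix $\alpha>1/2$ and $\kappa>1$, and put $\Lambda=L^\alpha$. The prior class is
$$\mathcal P_d(\kappa)=\{\mu\propto e^{-V}:\ V\in C^2(\mathbb R^d),\ \Lambda\preceq\nabla^2V\preceq\kappa\Lambda\}.$$
Let $p_t=\mu*\mathcal N(0,tI)$ and $s^\star=\nabla\log p_t$. For this forward diffusion ($f=0$ and $g=1$ in [1]), the sampler with correction $\Gamma_t$ is
$$dX_t=\bigl(-s^\star(X_t,t)+G_tX_t-b_t\bigr)dt+d\bar W_t,\qquad X_1\sim\mathcal N(0,I),\tag{1}$$
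$$G_t=\sigma^{-2}\Gamma_t\mathcal A^*\Sigma_0^{-1}\mathcal A,\qquad b_t=\sigma^{-2}\Gamma_t\mathcal A^*\Sigma_0^{-1}y .$$
The correction is measurable and bounded in $t$. We take $\bar W$ to be standard reverse-time Brownian motion, which is the noise matching this drift. Time runs from $1$ to $0$, because a fixed early-stopping time leaves no nontrivial stable range (Section 5).

Write $X^\star$ for the solution of (1). A learned score $s_\theta=s^\star+h$, Lipschitz in $x$ and of linear growth, defines $X^\theta$ with the same initial state and noise. As in [1], its error is
$$\delta_\theta^2=\sup_t\mathbb E\|h(X_t^\theta,t)\|_{-q}^2 .$$
The difference $Z=X^\theta-X^\star$ solves
$$\dot Z_t=(H_t+G_t)Z_t-h,\qquad Z_1=0,\tag{2}$$
where $H_t$ is the average of $-\nabla^2\log p_t$ over the segment from $X_t^\star$ to $X_t^\theta$.

**Definition 1.** For two continuous paths, form this average between them, and let $U_{t,T}$ be the evolution family of $H_t+G_t$. The propagation envelope and the score-propagation functional of [1] are
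$$M(t)=\sup_{\text{paths}}\|U_{0,t}\|_{-q\to s},\qquad \mathfrak A_d(\mu)=\int_0^1M(t)\,dt .$$
They do not depend on the noise driving (1). The optimal stability constant is
$$\mathfrak S_d(\mu)=\sup_{y,\,s_\theta}\ \delta_\theta^{-1}\bigl(\mathbb E\|X_0^\theta-X_0^\star\|_s^2\bigr)^{1/2}.$$

Variation of constants and Minkowski's inequality give $\mathfrak S_d\le\mathfrak A_d$. This is the score estimate of [1]. We ask when these quantities are bounded uniformly in $d$ and $\mu\in\mathcal P_d(\kappa)$.

**Assumption 1.** We have $0\le q\le\alpha$, and $\|G_t\|+\|G_t\|_{-q\to-q}\le\Theta$ for all $t$ and $d$.

The bound holds for every uniformly bounded $\Gamma_t$ if $q\le r$ or if $G_t$ is diagonal. In these cases it covers both corrections of [1]: the isotropic $\Gamma_t=I$, and the operator-adapted $\Gamma_t=(\mathcal A^*\mathcal A+\lambda_tL^\rho)^{-1}$ with $\inf_t\lambda_t>0$.

## 3. Literature Review

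Path-space arguments bound total variation by the score error in the norm of the driving noise [4]. Giapitzakis, Moitra, Risteski and Rohatgi [5] sharpen such bounds for individual statistics and prove information-theoretic limits. Zhou [6] shows that small errors under the forward marginals can destabilize discretized samplers through the tails. In function space, Pidstrigach et al. [2] prove dimension-free Wasserstein bounds, and Baldassari et al. [3] analyze score error in preconditioned Langevin dynamics. These results do not determine how many derivatives the reverse flow restores.

The closest work on the flow itself is by Mikulincer and Shenfeld [7]. They prove almost-sure Euclidean contraction of the Brownian transport map for strongly log-concave targets. They also disprove a contraction property on Wiener space by following a prescribed path. We work between different Hilbert-scale norms, where noncommuting Hessians cause a loss that the Euclidean norm does not detect.

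Exponents that depend on an ellipticity ratio are classical for equations with rough coefficients [10]. From the parabolic counterexamples in [11, 12] we borrow the idea of choosing a solution first and fitting the coefficient to it. The additional difficulty here is that the coefficient must be a score Hessian along a random trajectory.

Several other tools are standard. The normalized coordinates are those of the Polchinski flow [14]. We pair the Brascamp–Lieb inequality [8] with the Cramér–Rao inequality as in [9]. The upper bound uses the small-gain principle [13], the localization step uses Combes–Thomas weights [16], and Theorem 4 uses the state–adjoint pairing of forward-backward SDEs [15].

## 4. Sharp Hilbert-Scale Stability Theory

We first define the threshold and prove stability below it. We then give the matching lower bounds and compare with exact guidance. Set
$$\omega_\kappa(\xi)=\frac1{1+e^{-\xi}}-\frac1{1+\kappa e^{-\xi}},$$
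$$\vartheta_\kappa^2=\sup_{\psi\in H^1(\mathbb R),\ \|\psi\|_{L^2}=1}\int_{\mathbb R}\bigl(\omega_\kappa^2\psi^2-4\psi'^2\bigr)d\xi,\qquad s_\kappa=\alpha(1-\vartheta_\kappa).\tag{3}$$

**Proposition 1.** We have $0<\vartheta_\kappa\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so $0<s_\kappa<\alpha$. Moreover,
$$\alpha-s_\kappa\sim\frac{\alpha}{24}\log^2\kappa\quad(\kappa\downarrow1),\qquad s_\kappa\sim\frac{2\pi^2\alpha}{\log^2\kappa}\quad(\kappa\to\infty).$$

The proof is in Appendix A.

**Theorem 1.** Under Assumption 1, let $0\le s<s_\kappa$. Then $M(t)\le Ct^{-(1+s/\alpha)/2}$ for every $d$ and every $\mu\in\mathcal P_d(\kappa)$. In particular, $\mathfrak S_d(\mu)\le\mathfrak A_d(\mu)\le C$.

Appendix B proves Theorem 1. For the converse we use score errors $h=h(t)$ that do not depend on the state. The *linear response* to $h$ is $\lim_{\delta\to0}(X^\theta-X^\star)/\delta$ for $s_\theta=s^\star+\delta h$. It solves (2) with $H_t=-\nabla^2\log p_t(X_t^\star)$.

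**Theorem 2.** Fix $\Theta$ and $\bar s\in(s_\kappa,\alpha)$. There is a bounded function $h(t)$, independent of $d$, which is supported on finitely many modes and vanishes near $t=0$. For each large $d$ there is a prior $\mu_d\in\mathcal P_d(\kappa)$ with mode $0$. Together they satisfy the following, for every correction obeying Assumption 1 and every $s\in[0,\alpha]$.

1. $\mathfrak A_d(\mu_d)\ge c\,d^{s-\bar s}$.
2. If also $\|G_t\|_{\mathrm{HS}}+|b_t|\le\Theta$, then the linear response to $h$ satisfies
$$\mathbb P\bigl(\|Z_0\|_s\ge c\,d^{s-\bar s}\bigr)\ge d^{-C}.$$

The proof is in Appendix C. The condition in part 2 holds without guidance. For bounded corrections and $r>1/2$, it holds for almost every $y$ with some finite $\Theta$.

Thus the response is surely bounded when $s<s_\kappa$. When $s_\kappa<s\le\alpha$, one of its finite moments can diverge polynomially in $d$. The next theorem shows that guidance can make the cascade typical.

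**Theorem 3.** Under Assumption 1, suppose that $G_te_1=\gamma_te_1$ for a positive $\gamma\in C^1[0,1]$. Take $\bar s$ and $h$ from Theorem 2, and fix a large $d$, a number $\delta>0$, and the observation noise. There are priors $\mu_{d,R}\in\mathcal P_d(\kappa)$ with mode $0$ such that, for $x^\dagger=Re_1$ and $s_\theta=s^\star+\delta h$,
$$\lim_{R\to\infty}\|X_0^\theta-X_0^\star\|_s\ge c\,\delta\,d^{s-\bar s}\qquad\text{almost surely, for }0\le s\le\alpha .$$

Appendix D proves Theorem 3. The eigenvector condition holds for both corrections of [1] in its diagonal model, provided $\lambda_t$ is $C^1$.

**Corollary 1.** Under Assumption 1, for $s_\kappa\le s\le\alpha$,
$$\sup_{\mu\in\mathcal P_d(\kappa)}\mathfrak A_d(\mu)=d^{\,s-s_\kappa+o(1)}.$$
Under the hypothesis of Theorem 3, the same formula holds for $\mathfrak S_d$.

For the upper bound, combine Theorem 1 with $\|u\|_s\le d^{s-s'}\|u\|_{s'}$ and let $s'\uparrow s_\kappa$. For the lower bounds, use Theorem 2, or Theorem 3 and Fatou's lemma, and let $\bar s\downarrow s_\kappa$.

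For truths of regularity $\beta$, the critical index of [1], taken uniformly over this class and over $d$, is therefore $\min\{\beta,s_\kappa\}$. Within Assumption 1 it does not depend on $r$, $q$ or $\Gamma$. A different form of guidance does improve the mean-square range.

**Theorem 4.** Let $0\le q<\alpha$ and $\mu\in\mathcal P_d(\kappa)$. Replace the drift in (1) by $-\nabla\log p_t(x\mid y)$ for $X^\star$, and by $-\nabla\log p_t(x\mid y)-h(x,t)$ for $X^\theta$. Then, for all $d,\kappa,\sigma,y$ and $\mathcal A$,
$$\bigl(\mathbb E\|X_0^\theta-X_0^\star\|_\alpha^2\bigr)^{1/2}\le\frac{2\alpha}{\alpha-q}\,\delta_\theta .$$
The same bound holds for the unguided sampler.

The proof, in Appendix E, uses a martingale property of the exact reverse diffusion. Guidance by the clean likelihood destroys that property.

## 5. Examples

**Gaussian priors.** For a Gaussian member of $\mathcal P_d(\kappa)$, the flow is deterministic. Inequality (15) below and Step 2 of Appendix B show that $\mathfrak A_d$ is bounded for all $s\le\alpha$ and $q<\alpha$ under Assumption 1. The loss of $\alpha\vartheta_\kappa$ derivatives is therefore a non-Gaussian effect.

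**Weaker score norms.** Take $G=0$ and the Gaussian precision
$$K=\Lambda^{1/2}\Bigl(\tfrac{\kappa+1}2I+\tfrac{\kappa-1}2(e_1e_d^\top+e_de_1^\top)\Bigr)\Lambda^{1/2}.$$
Then $U_{0,t}=(I+tK)^{-1}$, whose $(1,d)$ entry has size $\asymp d^{-\alpha}$ for $t\ge1/2$. Hence $\mathfrak A_d\ge c\,d^{q-\alpha}$, and the restriction $q\le\alpha$ is necessary.

**Early stopping.** Suppose the sampler stops at a fixed $t_0>0$. Since $\|H_t\|\le1/t_0$, the flow and its inverse have bounded Euclidean norms. Using $e_d$ as the input and then as the output gives $\|U_{t_0,t}\|_{-q\to s}\ge c\,d^{\max(s,q)}$. Among nonnegative indices, only $s=q=0$ remains.

## 6. Conclusion

For log-concave priors comparable to a Gaussian, the uniform stable range of posterior diffusion is set by the ratio $\kappa$ through (3). Bounded corrections cannot enlarge this range, while the exact noisy likelihood enlarges it in mean square.

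These results concern the score term at a fixed noise level. The extremal priors depend on $d$, and the mean-square lower bound uses a truth far from the bulk of the prior. At $s=s_\kappa$ we prove growth $d^{o(1)}$ and do not decide boundedness.

## Appendix A. Proof of Proposition 1

Write $\mathsf S(\xi)=(1+e^{-\xi})^{-1}$ and $\ell=\log\kappa$, so that $\omega_\kappa(\xi)=\mathsf S(\xi)-\mathsf S(\xi-\ell)$. Its maximum is $\tanh(\ell/4)$, which gives the upper bound on $\vartheta_\kappa$. The test function $\sqrt\nu e^{-\nu|\xi|}$ gives
$$\vartheta_\kappa^2\ge\nu\int\omega_\kappa^2e^{-2\nu|\xi|}d\xi-4\nu^2,$$
which is positive for small $\nu$.

Let $A=\int\omega_\kappa^2$. As $\ell\to0$, we have $\omega_\kappa/\ell\to\mathsf S'$ in $L^2$, so $A\sim\ell^2/6$. The inequality $\|\psi\|_\infty^2\le\|\psi\|_{L^2}\|\psi'\|_{L^2}$ gives $\vartheta_\kappa^2\le\sup_x(Ax-4x^2)=A^2/16$. The choice $\nu=A/8$ matches this asymptotically. Thus $\vartheta_\kappa\sim\ell^2/24$.

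As $\ell\to\infty$, rescale to obtain
$$\ell^2(1-\vartheta_\kappa^2)=\inf_{\|\psi\|_{L^2}=1}\int\bigl(4\psi'^2+\ell^2(1-\omega_\kappa(\ell x)^2)\psi^2\bigr)dx .$$
The potential is nonnegative, tends to zero locally uniformly in $(0,1)$, and is at least $3\ell^2/4$ outside $[0,1]$. Test functions supported in $(0,1)$ bound the upper limit by $4\pi^2$. Near-minimizers are then bounded in $H^1$, and their mass outside $[0,1]$ tends to zero. By Rellich's theorem, their weak limits are unit vectors in $H_0^1(0,1)$. The lower limit is therefore also $4\pi^2$, and $1-\vartheta_\kappa\sim2\pi^2/\ell^2$. ∎

## Appendix B. Proof of Theorem 1

Define
$$k=\frac{\kappa-1}{\kappa+1},\qquad\tau_j=(1-k)j^{-2\alpha},\qquad\tau=\operatorname{diag}(\tau_j),$$
$$S_t=t(\tau+t)^{-1},\qquad D_t=\tau^{1/2}(\tau+t)^{-1}.$$
Then $\dot S_t=D_t^2$ and $\|D_t\|^2\le1/(4t)$.

Write $V(\tau^{1/2}u)=|u|^2/2+F(u)$. The prior belongs to $\mathcal P_d(\kappa)$ exactly when $\|\nabla^2F\|\le k$. Let $e^{-F_t(m)}$ be the mass of $e^{-F(u)}\mathcal N(m,S_t)(du)$, and let $\mathbb E_{m,t}$ denote expectation under the normalized measure. Gaussian conditioning gives
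$$-s^\star(x,t)=(\tau+t)^{-1}x+D_t\nabla F_t(D_tx).\tag{4}$$
For any $u^*$, integration by parts gives, with $x=u-u^*$,
$$\nabla F_t(m)=\mathbb E_{m,t}\nabla F,\qquad\mathbb E_{m,t}\bigl[x_j^2+(u_j^*-m_j)x_j+S_{t,j}\,x_j\partial_jF(u)\bigr]=S_{t,j}.\tag{5}$$
For symmetric $B$ with $\|B\|\le k$, put $\Phi_t(B)=B(I+S_tB)^{-1}$. Let $\mathcal I_t$ be the set of these matrices. Their norms are at most $k/(1-k)$.

**Lemma 1.** The set $\mathcal I_t$ is convex and contains $\nabla^2F_t(m)$. For every such $B$,
$$\|\nabla^2F_t(m)-\Phi_t(B)\|\le(1-k)^{-2}\sup_{|x|=1}\mathbb E_{m,t}|(\nabla^2F-B)x|.\tag{6}$$
For $N\in\mathcal I_t$, the matrix $H=(\tau+t)^{-1}+D_tND_t$ satisfies
$$0\preceq I-tH\preceq(I+t\Lambda)^{-1}.\tag{7}$$

*Proof.* Since $\Phi_t(B)=S_t^{-1}-S_t^{-1}(S_t^{-1}+B)^{-1}S_t^{-1}$, the set $\mathcal I_t$ is the matrix interval $[\Phi_t(-kI),\Phi_t(kI)]$. Its endpoints give $H=(\Lambda^{-1}+t)^{-1}$ and $H=((\kappa\Lambda)^{-1}+t)^{-1}$. This proves (7).

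For a density $e^{-E}$ with bounded, uniformly positive $\nabla^2E$, the Cramér–Rao and Brascamp–Lieb inequalities [8, 9] state that
$$(\mathbb E\nabla^2E)^{-1}\preceq\operatorname{Cov}\preceq\mathbb E[(\nabla^2E)^{-1}].$$
We have $\nabla^2F_t=S_t^{-1}-S_t^{-1}\operatorname{Cov}_{m,t}(u)S_t^{-1}$. Hence
$$\mathbb E_{m,t}\Phi_t(\nabla^2F)\preceq\nabla^2F_t(m)\preceq\Phi_t(\mathbb E_{m,t}\nabla^2F).$$
This proves membership in $\mathcal I_t$. To obtain (6), apply to both bounds the identity
$$\Phi_t(B')-\Phi_t(B)=(I+B'S_t)^{-1}(B'-B)(I+S_tB)^{-1}.\qquad∎$$

Every averaged Hessian in Definition 1 therefore has the form $H_t=(\tau+t)^{-1}+D_tN_tD_t$ with $N_t\in\mathcal I_t$. In the variable $z=D_tZ$, equation (2) becomes
$$\dot z=D_t^2N_tz+D_t(G_tZ-h).\tag{8}$$
If $N_t=\Phi_t(B)$ and $w=N_tz$, then $w=B(z-S_tw)$. In particular, $|w|\le k|z-S_tw|$.

After rescaling time, all modes are governed by the same operator,
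$$(\mathcal Tf)(x)=\frac{x}{1+x}f(x)+\int_x^\infty\frac{f(x')}{(1+x')^2}\,dx' .$$
For $\vartheta>0$, let $\|\mathcal T\|_\vartheta$ be its norm on $L^2((0,\infty),x^{\vartheta-1}dx)$.

**Lemma 2.** If $\vartheta>\vartheta_\kappa$, then $k\|\mathcal T\|_\vartheta<1$. If $0<\vartheta<\vartheta_\kappa$, then $k\|\mathcal T\|_\vartheta>1$.

*Proof.* Let $\nu=\vartheta/2$ and $\mathcal R=\nu-\partial_\xi$. Both $\mathcal R$ and $\mathcal R^*$ are isomorphisms $H^1\to L^2\to H^{-1}$ on $\mathbb R$. The isometry $f\mapsto e^{\nu\xi}f(e^\xi)$ onto $L^2(\mathbb R)$ turns $\mathcal T$ into
$$\mathsf S+\mathcal R^{-1}\mathsf S'=\mathcal R^{-1}\mathsf S\,\mathcal R .$$
Thus $I-k\mathcal T=\mathcal R^{-1}(1-k\mathsf S)\mathcal R$ is invertible.

Put $\varrho=(1+k\mathsf S)/(1-k\mathsf S)$. Define $\phi$ and $\psi$ by $(I-k\mathcal T)f=\mathcal R^*\phi$ and $\psi=\sqrt\varrho\,\phi$. The map $f\mapsto\psi$ is an isomorphism from $L^2$ onto $H^1$, and
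$$\begin{aligned}
\|f\|^2-k^2\|\mathcal Tf\|^2&=\langle(I+k\mathcal T)f,(I-k\mathcal T)f\rangle=\langle\varrho\,\mathcal R\mathcal R^*\phi,\phi\rangle\\
&=\int\bigl(\nu^2\varrho\phi^2+\phi'(\varrho\phi)'\bigr)=\int\Bigl(\psi'^2+\tfrac14\bigl(\vartheta^2-((\log\varrho)')^2\bigr)\psi^2\Bigr).
\end{aligned}$$
Since $\varrho=\frac{1+(1+k)e^\xi}{1+(1-k)e^\xi}$, the function $(\log\varrho)'$ is a translate of $\omega_\kappa$. By (3), the last form takes negative values if $\vartheta<\vartheta_\kappa$. If $\vartheta>\vartheta_\kappa$, it is coercive in $L^2$, and hence in $H^1$ because the potential is bounded. ∎

*Proof of Theorem 1.* Put $\vartheta=1-s/\alpha\in(\vartheta_\kappa,1]$.

**Step 1: the unguided flow.** Let $U^0$ be the evolution family of $H_t$ alone, and let $Z_t=U^0_{t,T}Z_T$. Set $w=N_tz$ on $(0,T]$ and $w=0$ for $t>T$. By (8), for $t\le T$,
$$z_j(t)-S_{t,j}w_j(t)=z_j(T)-\bigl(\mathcal T[w_j(\tau_j\,\cdot)]\bigr)(t/\tau_j).$$
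Write $[w]^2=\int_0^T|w|^2t^{\vartheta-1}dt$, which is finite. The bound $|w|\le k|z-S_tw|$ gives
$$[w]\le k\vartheta^{-1/2}T^{\vartheta/2}|z_T|+k\|\mathcal T\|_\vartheta[w].$$
Lemma 2 yields $[w]^2\le CT^\vartheta|z_T|^2$. By Cauchy–Schwarz,
$$|z_j(0)-z_j(T)|^2\le[w_j]^2\int_0^\infty\frac{\tau_j^2\,t^{1-\vartheta}}{(\tau_j+t)^4}dt\le C\tau_j^{-\vartheta}[w_j]^2 .$$
Since $Z_0=\tau^{1/2}z_0$, it follows that
$$\|Z_0\|_s^2\le C\sum_j\tau_j^\vartheta z_j(0)^2\le C\sum_j\frac{(\tau_j^\vartheta+T^\vartheta)\tau_j}{(\tau_j+T)^2}Z_{T,j}^2\le CT^{\vartheta-2}\|Z_T\|_{-\alpha}^2 .\tag{9}$$

**Step 2: adding guidance.** The vector $\Delta_t=Z_t-(t/T)Z_T$ vanishes at $T$ and solves
$$\dot\Delta=H_t\Delta-T^{-1}(I-tH_t)Z_T .$$
By (7), $H_t\succeq0$ and $|(I-tH_t)Z_T|^2\le t^{-1}\|Z_T\|_{-\alpha}^2$. Thus $|\Delta_t|\le2T^{-1/2}\|Z_T\|_{-\alpha}$, and $\|U^0_{t,T}\|_{-q\to-q}\le3T^{-1/2}$.

Now use
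$$U_{t,T}=U^0_{t,T}-\int_t^TU^0_{t,t'}G_{t'}U_{t',T}\,dt' .$$
Gronwall's inequality gives $\|U_{t,T}\|_{-q\to-q}\le3e^{6\Theta}T^{-1/2}$. Insert this bound and (9) into the same formula at $t=0$. The result is $M(T)\le CT^{\vartheta/2-1}$. ∎

## Appendix C. Proof of Theorem 2

Put $\vartheta=1-\bar s/\alpha\in(0,\vartheta_\kappa)$ and $a(t)=t^{-\vartheta/2}$. We construct a cascade, show that finitely many Hessians per time step suffice to follow it, and then build these Hessians into a prior.

**Lemma 3.** There are constants $k_1<k$, $\Xi\ge1$ and $c_1,\bar t>0$, a set $J\subset\{2,3,\dots\}$, and smooth functions $w^\circ,z^\circ:(0,1]\to\ell^2(J)$ with the following properties.

1. Each unit interval contains $\log\tau_j$ for at most $C$ indices $j\in J$. The vector $w^\circ_t$ is supported on $J_t=\{j\in J:|\log(t/\tau_j)|\le\Xi\}$.
2. We have $\dot z^\circ=D_t^2w^\circ$, $z_1^\circ=0$, and $|w^\circ|+t|\dot w^\circ|+|z^\circ|\le Ca(t)$.
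3. Suppose $t\le\bar t$ and $|z-z_t^\circ|\le2c_1a(t)$. Then $|z|\ge c_1a(t)$. Moreover, some symmetric $B$ supported on $J_t\times J_t$ satisfies $\|B\|\le k_1$ and $\Phi_t(B)z=w_t^\circ$.

*Proof.* By Lemma 2 and density, choose $\Xi\ge1$ and a nonzero smooth $f$ supported in $[e^{-\Xi},e^\Xi]$ such that
$$\int f^2x^{\vartheta-1}dx<k^2\int_{e^{-\Xi}}^{e^\Xi}(\mathcal Tf)^2x^{\vartheta-1}dx .\tag{10}$$
For $\eta>0$, let $J=\{\lceil e^{i\eta/(2\alpha)}\rceil:i\ge i_0\}$. Take $i_0$ so large that $1\notin J$, that $e^\Xi\tau_j<1$ on $J$, and that the $i$th element satisfies $2\alpha\log j\in[i\eta,(i+1)\eta)$.

For $j\in J$, set $w_j^\circ(t)=\tau_j^{-\vartheta/2}f(t/\tau_j)$, and define $z^\circ$ by the equation in property 2. Properties 1 and 2 follow, using $\|D_t\|^2\le1/(4t)$.

The vector $v^\circ=z^\circ-S_tw^\circ$ has entries $-\tau_j^{-\vartheta/2}(\mathcal Tf)(t/\tau_j)$. Let $\Pi_t$ be the projection onto the coordinates in $J_t$. For all small $t$, the quantities $\eta t^\vartheta|w^\circ_t|^2$ and $\eta t^\vartheta|\Pi_tv^\circ_t|^2$ are Riemann sums, of mesh $\eta$ in $\log x$, for the two integrals in (10). Fixing $\eta$ small, we obtain $k_0<k$ and $\bar t>0$ such that
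$$c\,a(t)\le|w_t^\circ|\le k_0|\Pi_tv_t^\circ|\qquad(t\le\bar t).$$

Take $k_1\in(k_0,k)$ and $c_1$ small. For $z$ as in property 3, the vector $v=z-S_tw_t^\circ$ satisfies $|w_t^\circ|\le k_1|\Pi_tv|$. A multiple $B$ of a reflection of $\mathbb R^{J_t}$, or of its identity, then has $Bv=w_t^\circ$ and $\|B\|\le k_1$. Hence $z=(I+S_tB)v$ and $\Phi_t(B)z=w_t^\circ$. Finally, $|z|\ge(1-k)|w_t^\circ|\ge c_1a(t)$. ∎

For small $\varepsilon$ and $t_*$, define the score error
$$h(t)=-\mathbf 1_{\{t>t_*\}}D_tw_t^\circ .$$
It is bounded, independent of $d$, and supported on finitely many modes.

Put $T_i=t_*e^{-i\varepsilon}$, and let $n$ be the last index with $T_n\ge e^\Xi\tau_d$. Then $n=O(\log d)$, and $w_t^\circ,z_t^\circ\in\mathbb R^d$ for $t\ge T_n$.

For $0\le i<n$, choose an $\varepsilon$-net $B_{i,1},\dots,B_{i,\bar\ell}$ within the set of symmetric matrices on $J_{T_i}$ of norm at most $k_1$. Its size $\bar\ell$ can be taken independent of $i$ and $d$. A *word* is a sequence $\boldsymbol\ell=(\ell_0,\dots,\ell_{n-1})$ in $\{1,\dots,\bar\ell\}$.

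Choose a smooth $\varphi$ with values in $[0,1]$ and compact support in $(e^{-\varepsilon},1)$. Require that $\varphi=1$ on this interval outside a set of $dt/t$-measure at most $\varepsilon^2$. Set $\varphi_i(t)=\varphi(t/T_i)$.

**Lemma 4.** The following holds for small $\varepsilon$ and $t_*$ and large $d$. Suppose that each word determines a measurable family $N_t\in\mathcal I_t$ such that:

- for $t\ge T_i$, the matrix $N_t$ depends only on $\ell_0,\dots,\ell_{i-1}$;
- $\|N_t\|\le\varepsilon$ for $t\ge t_*$;
- $\|N_t-\Phi_t(B_{i,\ell_i})\|\le\varepsilon$ whenever $\varphi_i(t)=1$.

Then, for some word, the solution of (8) with $Z_1=0$ satisfies
$$\|Z_0\|_s\ge c\,d^{s-\bar s}\qquad\text{for all }s\in[0,\alpha].\tag{11}$$

*Proof.* Constants in this proof do not depend on $\varepsilon$ or $t_*$. Since $H_t\succeq0$ and $\vartheta<1$,
$$|Z_t|\le e^\Theta\int_0^1|D_{t'}w_{t'}^\circ|\,dt'\le C .$$
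Hence $\int_0^1|D_tG_tZ_t|\,dt\le C_2$ for a constant $C_2$. Write $\tilde w=N_tz+\mathbf 1_{\{t>t_*\}}w^\circ$. Equation (8) gives, for $t\ge T_n$,
$$|z_t-z_t^\circ|\le C_2+\int_t^1|\tilde w-w^\circ|\,\frac{dt'}{4t'} .\tag{12}$$
Take $t_*\le\bar t$ with $C_2\le c_1a(t_*)$. We choose the letters successively so that
$$|z_t-z_t^\circ|<C_2+c_1a(t)\qquad\text{on }[T_n,1].\tag{13}$$
If (13) holds at $T_i$, Lemma 3 provides $B$ with $\Phi_{T_i}(B)z_{T_i}=w^\circ_{T_i}$. Choose $\ell_i$ with $\|B_{i,\ell_i}-B\|\le\varepsilon$.

Suppose that (13) first fails, in reverse time, at $t$. For $t'\in[t,1]$ we have $|z|+t'|\dot z|\le Ca(t')$. There are three cases for the integrand in (12).

- If $t'>t_*$, then $|\tilde w-w^\circ|=|N_{t'}z|\le C\varepsilon a(t')$.
- If $\varphi_i(t')=1$, then $\|N_{t'}-\Phi_{T_i}(B)\|\le C\varepsilon$, because $\|S_{t'}-S_{T_i}\|\le\varepsilon$. Both $z$ and $w^\circ$ have moved by at most $C\varepsilon a(t')$ since $T_i$. Again $|\tilde w-w^\circ|\le C\varepsilon a(t')$.
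- At the remaining times, $|\tilde w-w^\circ|\le Ca(t')$. They contribute at most $C\varepsilon^2\sum_{T_i\ge t}a(T_i)\le C\varepsilon a(t)$.

Thus $|z_t-z_t^\circ|\le C_2+C\varepsilon a(t)$, a contradiction for small $\varepsilon$. This proves (13).

Lemma 3 now gives $|z_{T_n}|\ge c_1a(T_n)\ge c\,d^{\alpha\vartheta}$. On $[0,T_n]$ we have $h=0$ and $\|D_t^2N_t\|\le C/\tau_d$, while $T_n\le e^{\Xi+1}\tau_d$. Gronwall's inequality gives $|z_{T_n}|\le C(|z_0|+C_2)$. For large $d$, therefore,
$$\|Z_0\|_s\ge d^{s-\alpha}\|Z_0\|_\alpha=\sqrt{1-k}\;d^{s-\alpha}|z_0|\ge c\,d^{s-\bar s}.\qquad∎$$

*Proof of Theorem 2.* Fix $\varepsilon$ as in Lemma 4. Constants may now depend on $\varepsilon$.

**Step 1: the prior.** Decrease $t_*$ so that each interval $(T_{i+1},T_i]$ contains $\tau_{\iota_i}$ for some $\iota_i\notin J$. This is possible by property 1 of Lemma 3. Coordinate $\iota_i$ will select the Hessian used in step $i$. Put
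$$\Omega=(J\cap[1,d])\cup\{\iota_i:i<n\},\qquad\Omega_i=\{j\in\Omega:|\log(T_i/\tau_j)|\le2\Xi+1\}.$$
Then $|\Omega|\le C\log d$, and the sets $\Omega_i$ have bounded size and bounded overlap.

For large $R$, let $\chi_R(x)\in[0,1]$ be a fixed smooth function of $\log|x|/\log R$, equal to $1$ for $|x|\le R^{1/2}$ and to $0$ for $|x|\ge R^{3/4}$. It satisfies
$$|x||\nabla\chi_R|+|x|^2\|\nabla^2\chi_R\|\le C/\log R .$$
Define
$$F=\sum_{i,\ell}F_{i,\ell},\qquad F_{i,\ell}(u)=\tfrac12\langle u,B_{i,\ell}u\rangle\,\chi_R(u_{\Omega_i}-\ell Re_{\iota_i}).$$
Since $B_{i,\ell}e_{\iota_i}=0$, we have $\nabla^2F_{i,\ell}=\chi_RB_{i,\ell}+O(1/\log R)$, with support in $\Omega_i\times\Omega_i$.

Cutoffs with the same $i$ and different $\ell$ have disjoint supports. If $i\ne i'$ and $J_{T_i}$ meets $J_{T_{i'}}$, then $\iota_i\in\Omega_{i'}$. In that case a cutoff with index $i$ requires $u_{\iota_i}>2R/3$, while one with index $i'$ requires $|u_{\iota_i}|<R/3$.

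At each point, therefore, the active matrices $B_{i,\ell}$ occupy disjoint blocks. Hence $\|\nabla^2F\|\le k_1+C/\log R\le k$ for large $R$. This defines $\mu_d\in\mathcal P_d(\kappa)$. Its mode is $0$ because $F$ vanishes near the origin.

**Step 2: localization.** Let $(u^*,B^*)$ be $(0,0)$ or $(\ell Re_{\iota_i},B_{i,\ell})$. We claim that, with $C$ independent of $R$,
$$\max_{j\in\Omega}|m_j-u_j^*|\le1\quad\Longrightarrow\quad\|\nabla^2F_t(m)-\Phi_t(B^*)\|\le CR^{-1/2}.\tag{14}$$

Since $\nabla F(u^*)=0$, we can write $\nabla F(u)=\tilde B(u)x$. Here $x=(u-u^*)_\Omega$, and $\tilde B$ is an averaged Hessian, so $\|\tilde B\|\le k$. Each row of $\tilde B$ has boundedly many nonzero entries, all with $|\log(\tau_j/\tau_{j'})|\le4\Xi+2$.

Fix $j_0\in\Omega$ and let $\varpi=\operatorname{diag}(e^{-\lambda|\log(\tau_j/\tau_{j_0})|})_{j\in\Omega}$. For a small fixed $\lambda>0$, the Schur test gives $\|\varpi\tilde B\varpi^{-1}\|\le k+C\lambda<1$. Also $\sum_j\varpi_j^2\le C$. Multiply the second identity in (5) by $\varpi_j^2$ and sum over $\Omega$:
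$$c\,\mathbb E_{m,t}|\varpi x|^2\le C+C\bigl(\mathbb E_{m,t}|\varpi x|^2\bigr)^{1/2}.$$
Thus $\mathbb E_{m,t}x_{j_0}^2\le C$. Each event $\{|x_{\Omega_{i'}}|\ge R^{1/2}\}$ therefore has probability at most $C/R$.

Write $\nabla^2F-B^*=\sum_{i'}E_{i'}$, where $E_{i'}=\sum_{\ell'}\nabla^2F_{i',\ell'}$, with $B^*$ subtracted from the term $i'=i$. Each $E_{i'}$ is bounded, is supported on $\Omega_{i'}\times\Omega_{i'}$, and vanishes off the corresponding event. Bounded overlap gives
$$\mathbb E_{m,t}|(\nabla^2F-B^*)v|^2\le C|v|^2/R\qquad\text{for all }v .$$
Now (6) proves (14). Fix $R$ so that its right side is at most $\varepsilon$. Constants may now depend on $R$ and $t_*$.

**Step 3: amplifying paths.** Describe paths by $m_t=D_tX_t$. Let $\mathcal O$ be the set of continuous paths with $|m_j(t)|\le1$ for all $j\in\Omega$ and all $t$. Let $\mathcal E$ be the closed set of paths for which (11) holds with $N_t=\nabla^2F_t(m_t)$. Put
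$$g^{\boldsymbol\ell}_t=\sum_i\ell_iR\,\varphi_i(t)\,e_{\iota_i}.$$
For each $m\in\mathcal O$, (14) shows that the family $\nabla^2F_t(m_t+g_t^{\boldsymbol\ell})$ satisfies the hypotheses of Lemma 4. Hence
$$\mathcal O\subset\bigcup_{\boldsymbol\ell}(\mathcal E-g^{\boldsymbol\ell}).$$
In particular, $\mathcal E$ is nonempty. Along any of its paths, $c\,d^{s-\bar s}\le\|Z_0\|_s\le\mathfrak A_d(\mu_d)\sup_t|h(t)|$. This proves part 1.

**Step 4: their probability.** Let $\mathbb P_0$ be the law of (1) with $F=0$, $G=0$ and $b=0$. Under $\mathbb P_0$ we have $dm=D_t\,d\bar W$. The coordinates of $m$ are independent centered Gaussian martingales in reverse time, with variances at most $1-S_{t,j}\le1$. Therefore $\mathbb P_0(\mathcal O)\ge c^{|\Omega|}\ge d^{-C}$.

There are $\bar\ell^{\,n}\le d^C$ words, so one shift $g$ has $\mathbb P_0(\mathcal E-g)\ge d^{-C}$. Since $\tau_{\iota_i}\asymp T_i$, its Cameron–Martin energy is $\int|D_t^{-1}\dot g_t|^2dt\le Cn$. The Cameron–Martin formula and Cauchy–Schwarz give
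$$\mathbb P_0(\mathcal E)\ge e^{-Cn}\,\mathbb P_0(\mathcal E-g)^2\ge d^{-C}.$$

By (4), the drift of (1) differs from the reference drift by $D_t\nabla F_t(m_t)+G_tX_t-b_t$, which has linear growth. Girsanov's theorem gives $d\mathbb P/d\mathbb P_0=e^{\mathcal M-\mathcal Q/2}$. Here $\mathcal Q$ is the integral of the squared drift difference, and $\mathcal M$ is a stochastic integral with quadratic variation $\mathcal Q$.

The derivatives $\partial_jF$ are uniformly bounded and vanish for $j\notin\Omega$. By (5) and $\int_0^1D_{t,j}^2dt\le1$,
$$\mathcal Q\le C\log d+3\int_0^1|G_tX_t|^2dt .$$
Under $\mathbb P_0$ we have $\operatorname{Cov}(X_t)\preceq2I$. The last integral is thus a nonnegative quadratic form in a centered Gaussian, with mean at most $2\Theta^2$. It follows that $\mathbb E_0e^{c\mathcal Q}\le d^C$. Also $\mathbb E_0e^{-\mathcal M-\mathcal Q/2}\le1$.

By Markov's inequality, for a large constant $C'$, both $\mathcal Q$ and $-\mathcal M-\mathcal Q/2$ are at most $C'\log d$ on at least half the $\mathbb P_0$-mass of $\mathcal E$. On that part the density is at least $d^{-2C'}$. This proves part 2. ∎

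## Appendix D. Proof of Theorem 3

Apply Lemma 4 to $N_t=\Phi_t(B_t)$ with $B_t=\sum_i\varphi_i(t)B_{i,\ell_i}$. We obtain a smooth family $B_t$, compactly supported in $(0,1)$, with $\|B_t\|\le k_1$ and $B_te_1=0$, whose response $Z_0$ satisfies (11). We will use the first coordinate as a clock that runs through this family.

Let $x(t)$ solve
$$\dot x=\frac{x}{\tau_1+t}+\gamma_t(x-1),\qquad x(1)=0 .$$
Variation of constants shows that $1-x>0$ on $[0,1]$. The function $\phi(t)=D_{t,1}x(t)$ is $C^2$ and satisfies $\dot\phi=D_{t,1}\gamma_t(x-1)<0$. Define $\hat B$ by $\hat B(\phi(t))=B_t$, extended by zero. With $u'=(0,u_2,\dots,u_d)$, set
$$\hat F(u)=\tfrac12\langle u',\hat B(u_1)u'\rangle\,\chi_{R_0}(R_0u').$$
On the support of $\hat F$ we have $|u'|\le R_0^{-1/4}$. Its second derivatives involving $u_1$ therefore tend uniformly to zero as $R_0\to\infty$. The remaining block has norm at most $k_1+C/\log R_0$. Fix $R_0$ so that $\|\nabla^2\hat F\|\le k$.

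Let $\mu_{d,R}$ correspond to $F(u)=R^2\hat F(u/R)$. It belongs to $\mathcal P_d(\kappa)$ and has mode $0$. At $u_t^*=R\phi(t)e_1$ we have $\nabla F=0$ and $\nabla^2F=B_t$. Summing the second identity in (5) over $j$ gives
$$\mathbb E_{m,t}|u-u_t^*|^2\le C\bigl(d+|m-u_t^*|^2\bigr).$$
In particular, $|\nabla F_t(u_t^*)|\le C\sqrt d$.

For $x^\dagger=Re_1$, the vector $b_t-R\gamma_te_1$ does not depend on $R$. Thus the path $Rx(t)e_1$ solves the noiseless version of (1) up to a residual bounded uniformly in $R$. The drift is also Lipschitz uniformly in $R$. For each realization of the noise and initial state, Gronwall's inequality keeps both $X_t^\star$ and $X_t^\theta$ within an $R$-independent distance of $Rx(t)e_1$.

Consequently, uniformly for $m$ between $D_tX_t^\star$ and $D_tX_t^\theta$, we have $\mathbb E_{m,t}|u/R-\phi(t)e_1|^2\to0$. Since $\nabla^2F(u)=\nabla^2\hat F(u/R)$, inequality (6) shows that the averaged matrices $N_t$ converge boundedly to $\Phi_t(B_t)$. By (8), $(X_0^\theta-X_0^\star)/\delta\to Z_0$ almost surely, and (11) completes the proof. ∎

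## Appendix E. Proof of Theorem 4

The negative log-likelihood is a convex quadratic, so the posterior belongs to $\mathcal P_d(\kappa')$ for some finite $\kappa'$. It suffices to prove the bound for the unguided sampler of an arbitrary member $e^{-V}$ of such a class.

Start its exact reverse diffusion at $(x,T)$. Let $Z_t$ be the derivative with respect to $x$ in a direction $v$, and put $H_t=-\nabla^2\log p_t(X_t)$ and $P_t=H_tZ_t$.

The identity $-\nabla\log p_t(X_t)=\mathbb E[\nabla V(X_0)\mid X_t]$ makes the score a reverse-time martingale; see also [2]. Differentiating its expectation with respect to the starting point gives $\mathbb EP_t=P_T$. The differentiation is valid because $H_t$ and $Z_t$ are bounded. By the Markov property, $P_t$ is a reverse-time martingale.

Since $Z_0=v-\int_0^TP_t\,dt$ and $H_0\succeq\Lambda$,
$$\mathbb E\|Z_0\|_\alpha^2\le\mathbb E\langle Z_0,P_0\rangle=\langle v,P_T\rangle-\int_0^T\mathbb E|P_t|^2dt\le\langle v,H_T(I-TH_T)v\rangle .$$
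The last step uses $\mathbb E|P_t|^2\ge|P_T|^2$. By (7),
$$\mathbb E\|Z_0\|_\alpha^2\le T^{-1}\langle v,(I+T\Lambda)^{-1}v\rangle\le T^{-1-q/\alpha}\|v\|_{-q}^2 .\tag{15}$$
This holds for every starting point $x$.

Let $\Psi_t(x)$ be the endpoint of the exact reverse diffusion started at $(x,t)$. Subtracting the common Brownian path turns both samplers into ordinary differential equations. The nonlinear variation-of-constants formula of Alekseev and Gröbner then gives
$$X_0^\theta-X_0^\star=\int_0^1\nabla\Psi_t(X_t^\theta)\,h(X_t^\theta,t)\,dt .$$
The map $\Psi_t$ uses only the noise increments on $[0,t]$, which are independent of $X_t^\theta$. Condition on $X_t^\theta$, apply (15), and use Minkowski's inequality:
$$\bigl(\mathbb E\|X_0^\theta-X_0^\star\|_\alpha^2\bigr)^{1/2}\le\delta_\theta\int_0^1t^{-(1+q/\alpha)/2}dt=\frac{2\alpha}{\alpha-q}\,\delta_\theta .\qquad∎$$
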